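# How Concise Can a Latent Model Be? Exact Worst-Case Bounds for the Transition Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgrange et al. compose reinforcement learning policies by replacing each "room" of an environment with a small latent model. Their guarantees depend on the transition loss of that model. We ask whether a small model with small loss has to exist, and we determine the worst case. To reach loss $\varepsilon<1/2$, one may have to keep a fraction $\sqrt{1-2\varepsilon}$ of the states, and asymptotically this fraction always suffices. For $\varepsilon>1/2$, the size can be made independent of the number of states. It is then a tower of $\lfloor 1/(2\varepsilon-1)\rfloor$ exponentials in the number of actions. A step counter removes the threshold and gives a tower of height $\lfloor 1/\varepsilon\rfloor$, which no other form of memory lowers. Both heights are exact away from their jump points. Near-incompressibility and the tower of height about $1/\varepsilon$ already occur in rooms with one action.

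## 1 Introduction

We study how far a Markov decision process (MDP) can be compressed if the compressed model has to predict its own next state. Consider a robot in one hall of a warehouse. The hall has a huge number of configurations, and we would like to verify the robot on a model with a few thousand.

Delgrange et al. [1] learn such a *latent model* for each room, together with a policy that reads only the latent state. They bound the error of the model's values by its *transition loss*, and they lift these bounds to a controller for the whole building. Their method therefore needs models that are both concise and of small loss. When training fails to find one, the fault may lie with the optimizer, or there may be nothing to find. We ask how large the best model can be.

**Contributions.**

1. *An exact compression ratio.* In the worst case, loss $\varepsilon<1/2$ requires a fraction $\sqrt{1-2\varepsilon}$ of the states, and no more (Thms. 1 and 2).
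2. *Exact tower heights.* Above loss $1/2$, or at any positive loss if the embedding has memory, the size is bounded in terms of the number of actions. We find the height of the tower in both cases (Thm. 3).
3. *Rooms with one action.* Even without any choice of action, the ratio is $1-(1+o(1))\varepsilon$, and the height with memory is $(1+o(1))/\varepsilon$ (Thm. 4).

The value bound of [1] is informative only if the loss is below $1-\gamma$, where $\gamma$ is the discount factor. For the value $\gamma=0.99$ used there, some rooms need more than 98.9% of their states to get that far.

**Related work.** The transition loss goes back to [2, 3], which bound value errors in terms of it. Approximate model reduction is older [4]. Kiefer and Tang [5] show that finding a smallest approximate quotient is NP-hard, and Mustakim and Lehnert [6] show that weighting errors by visitation can allow smaller models. Abstractions that preserve only values can have size independent of the state space [7, 8]. We know of no earlier worst-case size bounds for the transition loss.

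The closest quantitative result is due to Garbe and Hladký [9]. In the tradition of Gowers [10], they prove that partitions of a graph with approximately constant degrees between parts can need a tower of height $\Omega(\varepsilon^{-1/3})$. Their errors are relative to the sizes of the parts, so sparse graphs are trivial and bounded partitions always exist. Our errors are relative to the outgoing probability of a state, and this produces the threshold. A qualitative relative of Thm. 2 is the antimodularity of Bernoulli shifts of free groups [11, 12].

We borrow four classical ideas:

- random orders, which give acyclic subgraphs containing half of the arcs;
- periodic cuts, as in Rokhlin's lemma;
- layering by longest paths, as in the Gallai–Roy theorem;
- iterated spaces of distributions, as in Vershik's theory of filtrations [13].

## 2 Preliminaries

We write $[q]=\{1,\dots,q\}$, $\exp_0(x)=x$ and $\exp_{m+1}(x)=e^{\exp_m(x)}$. The iterated logarithm is $\log^*$, and $\mathcal D$ is the total variation distance.

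**Rooms.** A *room* is a finite MDP $\mathcal M=\langle\mathcal S,\mathcal A,\mathbf P,\mathbf I\rangle$ with target states $T$ and bad states $B$. As in [1], it is episodic: a state $s_{\rm reset}$ is reached almost surely from every state under every policy, and $\mathbf P(\cdot\mid s_{\rm reset},a)=\mathbf I$ for all $a$.

A stationary policy $\pi$ induces a transition matrix $\mathbf P_\pi$ with a unique stationary distribution $\xi$. The ratio $\xi(s)/\xi(s_{\rm reset})$ is the expected number of visits to $s$ per episode.

**Values.** A path earns $\gamma^t$ if it first reaches $T$ at time $t$ and has avoided $B$ up to that time. Otherwise it earns $0$. Here $\gamma\in(0,1)$ is fixed. The *value* $V^\pi_{\mathbf I}$ is the expected earning from $\mathbf I$. Some deterministic stationary policy is optimal [14].

**Latent models.** An *abstraction* consists of a room $\overline{\mathcal M}=\langle\overline{\mathcal S},\mathcal A,\overline{\mathbf P},\overline{\mathbf I}\rangle$, an embedding $\phi\colon\mathcal S\to\overline{\mathcal S}$, and a possibly randomized stationary policy $\bar\pi$ of $\overline{\mathcal M}$. The latent reset state is $\phi(s_{\rm reset})$, and $T,B$ are the preimages of the latent target and bad sets.

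The abstraction has *size* $|\overline{\mathcal S}|$ and induces the policy $\pi=\bar\pi\circ\phi$. Its *transition loss* is
$$L=\mathbb E_{s\sim\xi,\ a\sim\pi(\cdot\mid s)}\ \mathcal D\big(\phi\mathbf P(\cdot\mid s,a),\ \overline{\mathbf P}(\cdot\mid\phi(s),a)\big),$$
where $\phi\mathbf P$ is the law of the embedded successor. By [1, Thm. 1], the true and latent values differ by at most $L/\big(\xi(s_{\rm reset})(1-\gamma)\big)$. The statistic computed from simulations in [1] estimates an upper bound on $L$, so our lower bounds also constrain what it can certify.

## 3 Problem Formulation

Let $N(\mathcal M,\varepsilon)$ be the least size of an abstraction of $\mathcal M$ that induces an optimal policy and has $L\le\varepsilon$. Lemma 3 will show that our lower bounds also cover nearly optimal policies.

**Example 1 (Refinement creates more to predict).** Group the states by their optimal action and their membership in $T$ and $B$. This is enough to run the policy. To predict the next group, we must split each group according to its successor distributions. The new groups must then be predicted as well, and it is unclear whether this process stops. A crude alternative is to group only the least likely $\varepsilon$-fraction of the states and leave the others alone. This gives size $(1-\varepsilon)|\mathcal S|+O(|\mathcal A|)$.

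**Embeddings with memory.** An *extension* of $\mathcal M$ is a room $\mathcal M'$ with the same actions and a map $\psi$ from its states onto $\mathcal S$ such that
$$\psi\mathbf P'(\cdot\mid s,a)=\mathbf P(\cdot\mid\psi(s),a).$$
Its reset state, targets and bad states are the preimages of those of $\mathcal M$. Adding a step counter, a random seed, or the finite state of a recurrent encoder gives an extension. Optimal policies lift to optimal policies.

Let $N^+(\mathcal M,\varepsilon)$ be the minimum of $N(\mathcal M',\varepsilon)$ over all extensions. The memory itself is free of charge.

**Problem 1.** For $\varepsilon\in(0,1)$, with suprema taken over rooms with at most $q$ actions, determine
$$\alpha_q(\varepsilon)=\limsup_{n\to\infty}\sup_{|\mathcal S|=n}\frac{N(\mathcal M,\varepsilon)}n,\qquad N_q(\varepsilon)=\sup_{\mathcal M}N(\mathcal M,\varepsilon),\qquad N_q^+(\varepsilon)=\sup_{\mathcal M}N^+(\mathcal M,\varepsilon).$$

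## 4 Obtaining Small Latent Models

We break the circle of Example 1 by giving each state a level. A state of finite level is asked to predict only successors of lower level. A state of level $\infty$ is left uncompressed.

Fix a deterministic stationary policy $\pi$ and a map $\lambda\colon\mathcal S\setminus\{s_{\rm reset}\}\to\{0,\dots,m\}\cup\{\infty\}$. A pair $(s,s')$ of distinct non-reset states is *cut* if $\lambda(s)<\infty$ and $\lambda(s')\ge\lambda(s)$. Let $c(\lambda)$ be the probability of a cut pair when $s\sim\xi$ and $s'\sim\mathbf P_\pi(s,\cdot)$.

**Lemma 1.** *If $|\mathcal A|\le q$ and $\eta\in(0,1]$, some abstraction induces $\pi$, has $L\le c(\lambda)+2\eta$, and has size at most $|\lambda^{-1}(\infty)|+\exp_m(264q/\eta^4)$.*

Random levels cut about half of the transitions. If a fraction $\alpha$ of the states is left uncompressed, the transitions among those states are never cut, and the cut probability drops to about $(1-\alpha^2)/2$. A counter can lower the level at every step, so it needs only one cut per period.

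**Theorem 1 (Upper bounds).** *For all $q,m\ge1$ and $\eta\in(0,1]$:*

1. $\alpha_q(\varepsilon)\le\sqrt{\max\{0,1-2\varepsilon\}}$.
2. *If $\varepsilon\ge\frac12+\frac1{2(m+1)}+2\eta$, then $N_q(\varepsilon)\le\exp_m(264q/\eta^4)$.*
3. *If $\varepsilon\ge\frac1{m+1}+2\eta$, then $N^+_q(\varepsilon)\le\exp_m(264q/\eta^4)$. A step counter modulo $m+1$ suffices as memory.*

The random levels are drawn without looking at the dynamics. We show next that, in the worst case, nothing does better.

## 5 Obtaining Incompressible Rooms

### 5.1 Quantifying what a model predicts

The first lemma isolates the part of the dynamics that an abstraction predicts correctly.

**Lemma 2.** *Every abstraction has a* matched kernel*, that is, a matrix $Q$ on $\mathcal S$ such that*
$$0\le Q\le\mathbf P_\pi,\qquad Q\big(s,\phi^{-1}(z')\big)\le\overline{\mathbf P}_{\bar\pi}(\phi(s),z'),\qquad\sum_s\xi(s)\big(1-Q(s,\mathcal S)\big)\le L.$$

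**Keyed rooms.** Let $K$ be a doubly stochastic matrix on a finite set $C$, called the *core*, and let $\mu$ be uniform on $C$. Fix $\ell\colon C\to[q]$ and $\rho\in(0,1)$. The room $\mathcal R(K,\ell,\rho)$ has actions $[q]$, states $C\cup\{\mathit{goal},\mathit{crash},s_{\rm reset}\}$, and $\mathbf I=\mu$.

From $s\in C$, it moves according to $K$ with probability $1-\rho$, whatever the action. With probability $\rho$, it moves to $\mathit{goal}$ if the action is $\ell(s)$, and to $\mathit{crash}$ otherwise. Both of these states lead to $s_{\rm reset}$. We set $T=\{\mathit{goal}\}$ and $B=\{\mathit{crash}\}$.

In an extension, "core" means $\psi^{-1}(C)$, and $\ell$ is read through $\psi$. The *error rate* $r$ of a policy is the probability of playing $a\ne\ell(s)$ when $s$ follows $\xi$ conditioned on the core. We call the policy *good* if $r\le\rho$.

**Lemma 3.** *In every extension of $\mathcal R(K,\ell,\rho)$ and under every stationary policy, the core has stationary mass $\kappa=1/(1+2\rho)$, and conditioned on the core, $\psi(s)$ has law $\mu$. Moreover, there is $\delta>0$, depending only on $\gamma$ and $\rho$, such that every stationary policy achieving at least $1-\delta$ times the optimal value is good.*

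For $A,A'\subseteq C$, write $Q[A,A']=\sum_{s\in A}\mu(s)Q(s,A')$, and define $K[A,A']$ in the same way. For an abstraction of the keyed room itself, Lemmas 2 and 3 give
$$L\ \ge\ \kappa\sum_{s\in C}\mu(s)\big(1-\rho-Q(s,C)\big)\ \ge\ 1-3\rho-Q[C,C].\tag{1}$$
Every summand is nonnegative, and the last step uses $\kappa\ge1-2\rho$.

### 5.2 The exact compression ratio

Let $K$ be the walk on a random regular digraph, and order the cells of a partition by size. We show that almost no transition from a large cell to a smaller one can be matched. By expansion, only about half of the transitions among large cells go the other way. A small cell can match transitions to other small cells only for about one of its members. These restrictions hold for all partitions at once, and they give exactly the trade-off of Sect. 4.

**Theorem 2.** *For every integer $b\ge3$ there is $q$ such that, for infinitely many $n$, some keyed room with $n+3$ states and $q$ actions has the following property. For every $\alpha\in[0,1]$, each abstraction with a good policy and size at most $\alpha n$ has*
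$$L\ge\frac{1-\alpha^2}2-\frac8b.$$
*Consequently,*
$$\sup_q\alpha_q(\varepsilon)=\sqrt{\max\{0,1-2\varepsilon\}}.$$

These rooms are easy to control. The embedding that records only $\ell(s)$ has $q+3$ states, supports an optimal policy, and admits a latent model with exactly the right value. All the remaining states are needed only to make the transition loss small.

### 5.3 The exact tower heights

**Theorem 3.** *Let $m\ge1$ be an integer. As $q\to\infty$, with constants depending only on $\varepsilon$:*

1. *If $\frac1{m+1}<2\varepsilon-1<\frac1m$, then $N_q(\varepsilon)=\exp_m(\Theta(q))$.*
2. *If $\frac1{m+1}<\varepsilon<\frac1m$, then $N_q^+(\varepsilon)=\exp_m(\Theta(q))$.*

Both lower bounds use the same kind of room. A state holds the correct action, a list of possible next actions, a list of possible next lists, and so on. A model that is too small can almost never match $m$ consecutive steps and then act correctly. It must therefore fail on about one step in $m$. Without memory, expansion forces it to fail on more than half of the steps.

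## 6 Case Study: Rooms with One Action

The lower bounds above use many actions, whereas navigation tasks have few. We therefore look at rooms with a single action, where the only task is to predict the objective.

**Theorem 4.** *For every fixed $q\ge1$, as $\varepsilon\to0$,*
$$\alpha_q(\varepsilon)=1-(1+o(1))\,\varepsilon\qquad\text{and}\qquad\log^*N_q^+(\varepsilon)=\frac{1+o(1)}\varepsilon .$$

Thus the crude grouping of Example 1 is optimal to first order, even for Markov chains.

The proof also shows that the value bound of [1] can stay above $1$ until the model size is a tower whose height is the episode length minus a constant. This holds for every embedding, with or without memory.

## 7 Conclusion

A concise latent model with small transition loss need not exist. In the worst case, memoryless embeddings achieve the ratio $\sqrt{1-2\varepsilon}$ and no better. A step counter gives a size bound independent of the number of states, but that bound is a tower. Small losses obtained in practice must therefore reflect structure in the rooms.

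Our results concern the worst case and make no claim about the particular environments of [1]. We have not determined the tower heights at the jump points in Thm. 3. For fixed $q$, we have determined $\alpha_q(\varepsilon)$ below the threshold only to first order in $\varepsilon$.

# Appendix

## A Proofs from Sect. 4

**Proof of Lemma 1.** The reset state and the states of level $\infty$ are their own latent states. We define $\phi$ on the finite levels in increasing order. Let $Z_i$ consist of $s_{\rm reset}$ and the latent states of levels below $i$.

For $s$ of level $i$, let $\nu_s$ be the law on $Z_i\cup\{\mathit{self},\mathit{cut}\}$ of the following record of the successor $s'$. Record $\mathit{self}$ if $s'=s$, record $\mathit{cut}$ if $(s,s')$ is cut, and record $\phi(s')\in Z_i$ otherwise.

By the volume bound, the simplex on $k$ points has an $\eta$-net in total variation of size at most $(2/\eta)^k$. Round $\nu_s$ to a net point $\tilde\nu_s$, and set
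$$\phi(s)=\big(i,\ \pi(s),\ \mathbb 1_T(s),\ \mathbb 1_B(s),\ \tilde\nu_s\big).$$
The latent policy plays $\pi(s)$ at $\phi(s)$.

Under this action, a latent state of finite level moves according to $\tilde\nu_s$, where $\mathit{self}$ means staying and $\mathit{cut}$ means resetting. A state of level $\infty$ moves according to $\phi\mathbf P$. We mix each of these distributions with a reset of probability $\eta$, and we let all other actions reset at once. The reset state moves according to $\phi\mathbf I$ under every action.

This latent model is episodic. Its error at a state $s$ of finite level is at most $\nu_s(\mathit{cut})+2\eta$, and elsewhere at most $\eta$. Hence $L\le c(\lambda)+2\eta$.

For the size, we have $|Z_0|=1$ and $|Z_{i+1}|\le|Z_i|+4q(2/\eta)^{|Z_i|+2}$. Thus $|Z_1|\le n_1:=33q/\eta^3$. For $x\ge33q$,
$$x+4q(2/\eta)^{x+2}\le2x(2/\eta)^{2x}\le e^{4x/\eta}.$$
So $|Z_i|\le n_i$, where $n_{i+1}=e^{4n_i/\eta}$. The numbers $w_i=8n_i/\eta$ satisfy $w_{i+1}\le w_ie^{w_i/2}\le e^{w_i}$. Therefore $|Z_{m+1}|\le\exp_m(w_1)=\exp_m(264q/\eta^4)$. ∎

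**Proof of Theorem 1.** Fix an optimal deterministic stationary policy. Give level $\infty$ to a uniformly random set of $k$ non-reset states. Give the other non-reset states independent uniform levels in $\{0,\dots,m\}$.

For two distinct non-reset states, let $p_\infty$ be the probability that both have level $\infty$. Let $p_=\le1/(m+1)$ be the probability that they have the same finite level. By symmetry, the pair is cut with probability $(1-p_\infty-p_=)/2+p_=$. Hence some $\lambda$ satisfies
$$c(\lambda)\le\frac{1-p_\infty}2+\frac1{2(m+1)}.$$
Taking $k=0$ and applying Lemma 1 proves item 2.

For item 1, fix $\alpha\in(0,1)$ with $(1-\alpha^2)/2<\varepsilon$. For large $n=|\mathcal S|$, take $k=\lceil\alpha(n-1)\rceil+1$, so that $p_\infty\ge\alpha^2$. Choose $m$ large and $\eta$ small, independently of $n$. Lemma 1 gives loss at most $\varepsilon$ and size $\alpha n+O_{q,\alpha,\varepsilon}(1)$.

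For item 3, attach to the non-reset states a counter $t\in\mathbb Z_{m+1}$ that starts each episode at $0$ and decreases at every step. For $j\in\mathbb Z_{m+1}$, let $\lambda_j(s,t)=(t+j)\bmod(m+1)$. Only transitions from level $0$ are cut. For some $j$, level $0$ has stationary mass at most $1/(m+1)$, and Lemma 1 applies. ∎

## B Proofs from Sect. 5

### B.1 Matched kernels and keyed rooms

**Proof of Lemma 2.** When $\mathbf P_\pi(s,s')>0$, put $z'=\phi(s')$ and
$$Q(s,s')=\mathbf P_\pi(s,s')\,\min\Big\{1,\ \frac{\overline{\mathbf P}_{\bar\pi}(\phi(s),z')}{\mathbf P_\pi(s,\phi^{-1}(z'))}\Big\}.$$
Otherwise put $Q(s,s')=0$. The first two properties are immediate. Moreover,
$$1-Q(s,\mathcal S)=\mathcal D\big(\phi\mathbf P_\pi(s,\cdot),\overline{\mathbf P}_{\bar\pi}(\phi(s),\cdot)\big),$$
so the third follows from the convexity of $\mathcal D$. ∎

Along a trajectory, we declare each step $(s,s')$ *matched* with probability $Q(s,s')/\mathbf P_\pi(s,s')$, using independent coins. In the stationary regime, each step is unmatched with probability at most $L$.

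**Proof of Lemma 3.** Whatever the actions, an episode is still in the core at time $t$ with probability $(1-\rho)^t$, and its underlying state then has law $\mu$. An episode spends $1/\rho$ steps in the core on average and two steps outside it. This proves the first claim.

Let $r_t$ be the probability of a wrong action at time $t$, given that the episode is still in the core. Then
$$r=\sum_{t\ge0}\rho(1-\rho)^tr_t,\qquad V^\pi_{\mathbf I}=\gamma\rho\sum_{t\ge0}\beta^t(1-r_t),\qquad\text{where }\beta=\gamma(1-\rho).$$
The optimum has all $r_t=0$. A policy within a factor $1-\delta$ of it has $\sum_t(1-\beta)\beta^tr_t\le\delta$. Hence, for every $t_0$,
$$r\le(1-\rho)^{t_0}+\frac{\delta}{(1-\beta)\beta^{t_0}}.$$
Choose $t_0$ and then $\delta$ so that both terms are at most $\rho/2$. ∎

### B.2 Random digraphs

Fix $b\ge3$ and set
$$\zeta=b^{-2},\qquad d=4b^4,\qquad D=d/\zeta,\qquad\Gamma=\big(2eD(D+2)\big)^d,\qquad q=\lceil4\Gamma\rceil.$$
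Permutations $f_1,\dots,f_d$ of $C=[n]$ define a multidigraph with arcs $s\to f_j(s)$. Let $K$ be its simple random walk, which is doubly stochastic. Let $\operatorname{arc}(A,A')$ count the arcs from $A$ to $A'$.

**Lemma 4.** *For all large $n$, there are permutations with the following properties.*

- **(G1)** *For all $A,A'\subseteq C$, we have $K[A,A']\le\mu(A)\mu(A')+\zeta\sqrt{\mu(A)\mu(A')}$.*
- **(G2)** *Let $\sigma\le2n/q$ be a positive integer, and let $\mathcal Z$ be a family of at most $(D+1)n/\sigma$ disjoint nonempty subsets of $C$. Let $H\subseteq\mathcal Z\times\mathcal Z$ have out-degrees at most $D$, with $|z'|\le\sigma$ for all $(z,z')\in H$. Then*
$$\sum_{(z,z')\in H}\operatorname{arc}(z,z')<|H|+2n.$$
- **(G3)** *Every set $A$ with $|A|\le2n/q$ has at least $(d-2)|A|$ out-neighbors.*

*Proof.* Choose the permutations independently and uniformly.

*(G1).* We use the following published result. For fixed $d\ge2$, the norm of the sum of $d$ independent uniform permutation matrices, restricted to vectors of sum zero, converges in probability to $2\sqrt{d-1}$. The convergence is from [15] and the value of the limit is from [16]. So, with probability tending to $1$, $K$ has norm at most $2/\sqrt d=\zeta$ on those vectors. Applying this to centered indicator functions gives (G1).

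*(G2).* Fix $\sigma$ and $k=|H|$, and put $M=n/\sigma\ge2\Gamma$. A violation requires $k+2n\le dn$. We count the possible witnesses.

- The numbered family $\mathcal Z$ can be chosen in at most $((D+2)M)^n$ ways.
- Since $|\mathcal Z|\le n$, the out-degrees of $H$ can be chosen in at most $(D+1)^n$ ways.
- The heads of the pairs in $H$ can be chosen in at most $((D+2)M)^k$ ways.
- A set of $k+2n$ pairs $(s,j)$ whose arcs follow $H$ can be chosen in at most $2^{dn}$ ways.

For each chosen pair, $f_j(s)$ must lie in a prescribed set of at most $D\sigma$ vertices. For $i$ pairs belonging to the same permutation, this has probability at most
$$\frac{(D\sigma)^i}{n(n-1)\cdots(n-i+1)}\le\Big(\frac{eD}M\Big)^i,$$
because the denominator is at least $(n!)^{i/n}\ge(n/e)^i$. The probability of a violation is thus at most
$$\big((D+2)M\big)^{n+k}(D+1)^n\,2^{dn}\Big(\frac{eD}M\Big)^{k+2n}\le\Big(\frac\Gamma M\Big)^n\le2^{-n}.$$
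There are at most $dn^2$ choices of $(\sigma,k)$, so (G2) holds with probability tending to $1$.

*(G3).* Fix $1\le k\le2n/q$ and put $w=(d-2)k$. The probability that some $k$-set has all its out-neighbors in a $w$-set is at most
$$\binom nk\binom nw\Big(\frac wn\Big)^{dk}\le\Big(e^{d-1}(d-2)^2\frac kn\Big)^k\le4^{-k}.$$
These bounds sum to at most $1/3$. Hence all three properties hold together with positive probability. ∎

Fix such a graph, with $n$ a large multiple of $bq$.

**Lemma 5.** *Partition $C$ into $\alpha n$ cells, and let $h$ be the fraction of vertices lying in cells larger than $2n/q$. Let $\overline K$ be a substochastic matrix on the cells. Let $0\le Q\le K$ satisfy $Q(s,z')\le\overline K(z,z')$ for all cells $z,z'$ and all $s\in z$. Then*
$$Q[C,C]\le\frac{1+\alpha^2}2+h+\frac3b.$$

*Proof.* Call $(z,z')$ *heavy* if $\overline K(z,z')\ge1/D$, and *light* otherwise. Each cell is the tail of at most $D$ heavy pairs. A vertex has arcs to at most $d$ cells, so it sends $Q$-mass at most $d/D=\zeta$ along light pairs.

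If $\operatorname{arc}(z,z')\ge1$, then
$$\sum_{s\in z}Q(s,z')\le\overline K(z,z')+\frac{\operatorname{arc}(z,z')-1}d.\tag{2}$$
Indeed, use $\overline K$ for one vertex that has an arc to $z'$, and use $Q\le K$ for the others.

*Small cells.* Call a cell *small* if it has at most $D$ vertices. Let $U$ be the union of the small cells, let $u=\mu(U)$, and let $\alpha_0n\le\alpha n$ be their number.

Apply (G2) with $\sigma=D$ to the heavy pairs of small cells that carry at least one arc. Summing (2) over these pairs and adding the light mass gives
$$Q[U,U]\le\frac1n\sum_{z,z'\text{ small}}\overline K(z,z')+\frac2d+\zeta.$$
Let $U'$ contain one vertex of each small cell. Then
$$Q[U',C\setminus U]\le\frac1n\sum_{z\text{ small}}\ \sum_{z'\text{ not small}}\overline K(z,z').$$
Since $\overline K$ is substochastic, the two normalized sums total at most $\alpha_0$. By (G1), $Q[U\setminus U',C\setminus U]\le(u-\alpha_0)(1-u)+\zeta$. Therefore
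$$Q[U,C]\le\alpha_0u+u(1-u)+2\zeta+\frac2d.\tag{3}$$

*Medium cells.* List the vertices of the cells with $D<|z|\le2n/q$ in nondecreasing order of cell size. Split the list into consecutive blocks $W_1,\dots,W_b$ of at most $n/b$ vertices each. Put $U_j=U\cup W_1\cup\dots\cup W_{j-1}$, $u_j=\mu(U_j)$ and $w_j=\mu(W_j)$.

For nonempty $W_j$, let $\sigma>D$ be the least size of a cell meeting $W_j$. At most $n/\sigma$ cells meet $W_j$, and every cell meeting $U_j$ has size at most $\sigma$.

Let $H$ consist of the heavy pairs from a cell meeting $W_j$ to a cell of size at most $\sigma$. It involves at most $(D+1)n/\sigma$ cells, and $|H|\le Dn/\sigma\le n$. By (G2), fewer than $3n$ arcs follow $H$. Hence
$$Q[W_j,U_j]\le\frac3d+\zeta w_j.$$
By (G1), $Q[W_j,C\setminus U_j]\le w_j(1-u_j)+\zeta$. Moreover,
$$w_j(1-u_j)=\tfrac12\big((1-u_j)^2-(1-u_{j+1})^2+w_j^2\big),\qquad\sum_jw_j^2\le\frac1b.$$
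Summing over $j$ gives
$$\sum_jQ[W_j,C]\le\frac{(1-u)^2}2+\frac1{2b}+\frac{3b}d+(b+1)\zeta.\tag{4}$$

*Total.* The remaining cells contribute at most $h$. The error terms of (3) and (4) sum to
$$\frac3{2b}+\frac3{b^2}+\frac{3b+2}{4b^4}\le\frac3b.$$
The main terms sum to $\frac12+\alpha_0u-\frac{u^2}2\le\frac{1+\alpha_0^2}2\le\frac{1+\alpha^2}2$. ∎

**Proof of Theorem 2.** Take $\mathcal R(K,\ell,1/b)$, where $\ell$ takes each value exactly $n/q$ times. Given an abstraction, partition $C$ according to $\phi$. The restrictions of its matched kernel and of $\overline{\mathbf P}_{\bar\pi}$ satisfy the hypotheses of Lemma 5. If there are at most $\alpha n$ cells, (1) gives
$$L\ge\frac{1-\alpha^2}2-h-\frac6b.\tag{5}$$

In any cell $z$, we have $\sum_{s\in z}\bar\pi(\ell(s)\mid z)\le n/q$. So the policy errs at least half of the time in each cell larger than $2n/q$. A good policy therefore has $h\le2r\le2/b$, which proves the first claim.

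Optimal policies are good. Hence $L\le\varepsilon$ forces $\alpha^2\ge1-2\varepsilon-16/b$. Letting $b\to\infty$ matches item 1 of Theorem 1. ∎

### B.3 Iterated lists

Fix $\theta\in(0,1)$ and $q\ge2^{16}\theta^{-5}$. Put $\theta_i=2^{-i}\theta$, $X_0=[q]$, $p_0=1/(\theta q)$, and
$$d_i=\Big\lfloor\frac{\theta_{i+1}}{8p_i}\Big\rfloor,\qquad X_{i+1}=X_i^{\,d_i},\qquad p_{i+1}=e^{-\theta_{i+1}d_i}.$$
We claim that
$$1/p_i\ge\exp_i(\theta^3q/128)\qquad\text{and}\qquad\sum_i1/d_i\le\theta^2.\tag{6}$$

Let $y_i=\theta_{i+1}^2/(32p_i)$, so that $y_0=\theta^3q/128\ge32/\theta_2^2$. If $y_i\ge32/\theta_{i+2}^2$, then $d_i\ge2y_i/\theta_{i+1}$, and so
$$y_{i+1}\ge e^{2y_i}/y_i\ge e^{y_i}\ge4y_i\ge32/\theta_{i+3}^2.$$
By induction, $1/p_i\ge y_i\ge\exp_i(y_0)$ and $d_i\ge y_i\ge512\cdot4^i/\theta^2$. This proves (6).

**Lemma 6.** *Consider an abstraction of size $N$ with matched kernel $Q$. Let $Y_0,\dots,Y_m$ be sets of states, with maps $x_i\colon Y_i\to X_i$ and $F_0\colon Y_0\to[0,1]$. Assume the following.*

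- **(T1)** *For $s\in Y_{i+1}$ and $y\in X_i$, the probability of moving from $s$ to some $s'\in Y_i$ with $x_i(s')=y$ is at most the fraction of entries of $x_{i+1}(s)$ that equal $y$.*
- **(T2)** *There are subprobability vectors $\omega_z$ on $[q]$, one for each latent state $z$, with $F_0(s)\le\omega_{\phi(s)}(x_0(s))$.*

*Define $F_{i+1}(s)=\sum_{s'\in Y_i}Q(s,s')F_i(s')$ for $s\in Y_{i+1}$. If $s\in Y_m$ is random and $x_m(s)$ is uniform on $X_m$, then*
$$\mathbb E\,F_m(s)\le2\theta+Np_m.$$

*Proof.* For each latent state $z$, we construct sets $E_i(z)\subseteq X_i$ of density at most $p_i$ such that
$$x_i(s)\notin E_i(\phi(s))\quad\Longrightarrow\quad F_i(s)\le\theta_0+\dots+\theta_i.$$
The lemma follows, because $F_m\le1$ and $\bigcup_zE_m(z)$ has density at most $Np_m$.

Start with $E_0(z)=\{j:\omega_z(j)>\theta\}$. Given the sets $E_i$, call $s'\in Y_i$ *exceptional* if $x_i(s')\in E_i(\phi(s'))$, and put
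$$g_z(y)=\sum_{z':\,y\in E_i(z')}\overline{\mathbf P}_{\bar\pi}(z,z').$$
The mean of $g_z$ over $X_i$ is at most $p_i$.

Let $s\in Y_{i+1}$, $\phi(s)=z$ and $x_{i+1}(s)=(y^1,\dots,y^{d_i})$. By Lemma 2, the $Q$-mass from $s$ to exceptional states with $x_i(s')=y$ is at most $g_z(y)$. By (T1), it is also at most $|\{j:y^j=y\}|/d_i$. So the total $Q$-mass to exceptional states is at most $G/d_i$, where
$$G=\sum_{j=1}^{d_i}\min\{1,\,d_i\,g_z(y^j)\}.$$
Let $E_{i+1}(z)$ be the set of tuples with $G>\theta_{i+1}d_i$. Outside this set, $F_{i+1}(s)\le\theta_0+\dots+\theta_{i+1}$, as required.

For a uniform tuple, $G$ is a sum of independent variables in $[0,1]$, and $\mathbb EG\le d_i^2p_i\le\theta_{i+1}d_i/8$. Hence
$$\mathbb E\,e^{2G}\le e^{(e^2-1)\mathbb EG}\le e^{\theta_{i+1}d_i}.$$
By Markov's inequality, $E_{i+1}(z)$ has density at most $e^{-\theta_{i+1}d_i}=p_{i+1}$. ∎

**Proof of Theorem 3.** The upper bounds are in Theorem 1.

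For the lower bounds, let $C=X_0\times\dots\times X_m$ and $\ell(x_0,\dots,x_m)=x_0$. Under $K$, the new coordinate $i<m$ is the entry of $x_{i+1}$ at a uniformly random position, and the new coordinate $m$ is uniform. All these choices are independent. The kernel $K$ preserves $\mu$, so it is doubly stochastic.

Let $s',s''$ be conditionally independent successors of $s\sim\mu$. Given the chosen positions, each of them is uniform. They are independent if their positions differ in every coordinate, which by (6) fails with probability at most $\theta^2$. So every $f$ of mean zero satisfies $\|Kf\|^2=\mathbb E f(s')f(s'')\le\theta^2\|f\|^2$ in $L^2(\mu)$. It follows that
$$K[A,A']\le\mu(A)\mu(A')+\theta\qquad\text{for all }A,A'\subseteq C.\tag{7}$$

Consider an abstraction of an extension of $\mathcal R(K,\ell,\rho)$ with a good policy and size $N\le\theta/p_m$. Apply Lemma 6 with every $Y_i$ equal to the core, with the coordinate maps $x_i$, and with $F_0(s)=\bar\pi(\ell(s)\mid\phi(s))$. By Lemma 3,
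$$\mathbb E_\xi[F_m\mid\text{core}]\le3\theta.\tag{8}$$
In each of the two cases, we choose $\rho$ and $\theta$ depending only on $\varepsilon$ and deduce $L>\varepsilon$. This suffices, since (6) gives $\theta/p_m\ge\exp_m(\Omega(q))$.

*Item 2.* Take $\rho=\theta$, and run the chain from $\xi$. Consider the event that $s_0,\dots,s_m$ lie in the core, all $m$ steps are matched, and the action at $s_m$ is correct. Its probability is $\kappa\,\mathbb E_\xi[F_m\mid\text{core}]$. By a union bound, it is also at least $\kappa(1-\rho)^m-mL-\kappa r$. With (8), we get
$$mL\ge\kappa\big(1-(m+4)\theta\big)\ge1-(m+6)\theta.$$
Since $\varepsilon<1/m$, this gives $L>\varepsilon$ for small $\theta$.

*Item 1.* Now the extension is the room itself. Take $\theta=\rho^{m+1}$ and define
$$A_0=\{s\in C:F_0(s)\ge1/2\},\qquad A_{i+1}=\{s\in A_0:Q(s,A_i)>\rho\}.$$
By induction, these sets decrease, and $F_i\ge\rho^i/2$ on $A_i$. So (8) gives $\mu(A_m)\le6\rho$. Since the policy is good, $\mu(C\setminus A_0)\le2\rho$.

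Put $\Delta_i=A_i\setminus A_{i+1}$ for $i<m$. The mass $Q[C,C]$ is covered by four kinds of transition.

- Those starting or ending outside $A_0$ contribute at most $4\rho$.
- Those starting in $A_m$ contribute at most $6\rho$.
- Those from some $\Delta_i$ into $A_i$ contribute at most $\rho$ in total.
- All others go from some $\Delta_i$ to $\Delta_0\cup\dots\cup\Delta_{i-1}$.

By (7) and Cauchy–Schwarz, the last kind contributes at most
$$m\theta+\sum_{j<i<m}\mu(\Delta_i)\mu(\Delta_j)\le m\theta+\frac12\Big(1-\frac1m\Big).$$
Hence (1) gives $L\ge\frac12+\frac1{2m}-(m+14)\rho$, which exceeds $\varepsilon$ for small $\rho$. ∎

## C Proofs from Sect. 6

**Proof of Theorem 4.** *Upper bounds.* Theorem 1 gives $\alpha_q(\varepsilon)\le\sqrt{1-2\varepsilon}\le1-\varepsilon$ for $\varepsilon\le1/2$. Its item 3, with $m=\lceil1/\varepsilon\rceil$ and $\eta=\varepsilon^2/4$, gives
$$\log^*N_q^+(\varepsilon)\le1/\varepsilon+\log^*(q/\varepsilon)+O(1).$$

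It remains to prove the lower bounds for rooms with one action. From here on, $q$ is only a parameter of the constructions.

*The ratio.* Take the room from the proof of Theorem 2, with $b>62$ and $\rho=1/b$. Replace its actions by a single one. From a core state $s$, this action moves by $K$ with probability $1-\rho$, to $\mathit{goal}$ with probability $\rho\,\ell(s)/q$, and to $\mathit{crash}$ otherwise. The stationary distribution on the core is unchanged, so (1) and (5) still hold.

Consider an abstraction with $L\le\varepsilon\le\kappa\rho/(2q^2)$ that splits $C$ into $(1-\beta)n$ cells. In each cell, the latent probability of moving to the target is at distance less than $\rho/(2q)$ from $\rho j/q$ for at most one $j$. A cell larger than $2n/q$ would therefore contain more than $n/q$ states with error at least $\rho/(2q)$, contradicting the bound on $L$. So $h=0$, and (5) gives $\beta\le14/b$.

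Let $Y$ be the union of the cells with at least two vertices, and let $k$ be their number. Then $|Y|-k=\beta n$ and $\mu(Y)\le2\beta\le28/b$.

Every vertex outside $Y$ is a cell by itself. For a cell $z\subseteq Y$, sum (2) over the out-neighbors of $z$ outside $Y$ and use (G3). This gives
$$\sum_{s\in z}Q(s,C\setminus Y)\le1+\frac{2|z|}d.$$
By (G1), $Q[Y,Y]\le\mu(Y)(28/b+\zeta)$. Keeping only the summands of (1) with $s\in Y$, we obtain
$$L\ge\kappa\Big(\beta-\mu(Y)\Big(\rho+\frac2d+\frac{28}b+\zeta\Big)\Big)\ge\kappa\beta\Big(1-\frac{60}b\Big)\ge\beta\Big(1-\frac{62}b\Big).$$
Thus $\alpha_1(\varepsilon)\ge1-\varepsilon/(1-62/b)$ for all sufficiently small $\varepsilon$. Since $b$ is arbitrary, the first claim follows.

*The tower.* Fix $\theta<1/3$ and $q=\lceil2^{16}\theta^{-5}\rceil$. The states are the disjoint union of $X_0,\dots,X_m$, together with $\mathit{goal}$ and $s_{\rm reset}$. The initial distribution is uniform on $X_m$.

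A tuple in $X_{i+1}$ moves to its entry at a uniformly random position. A state $j\in X_0=[q]$ moves to $j-1$, where $0$ stands for $\mathit{goal}$. The goal leads to the reset state. We set $T=\{\mathit{goal}\}$ and $B=\emptyset$.

Consider an abstraction of an extension, of size $N\le\theta/p_m$. Let $Y_i=\psi^{-1}(X_i)$ and $x_i=\psi$. For $s\in Y_0$, let $F_0(s)$ be the probability that all steps from $s$ to the target are matched. Let $\omega_z(j)$ be the probability that the latent chain started at $z$ first reaches the latent target at time $j$.

The embedding preserves membership in the target set. So Lemma 2 and induction on $x_0(s)$ give $F_0(s)\le\omega_{\phi(s)}(x_0(s))$. Lemma 6 now shows that an episode is matched all the way to the target with probability at most $3\theta$.

The expected number of unmatched steps per episode is at most $L/\xi(s_{\rm reset})$. Therefore
$$\frac L{\xi(s_{\rm reset})}\ge1-3\theta,\qquad\text{while}\qquad\frac1{\xi(s_{\rm reset})}\le m+q+2.$$
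For $3\theta<\gamma$, the first inequality makes the value bound of [1] exceed $1$, as stated in Sect. 6.

Finally, for small $\varepsilon$, take $m=\lfloor(1-3\theta)/\varepsilon\rfloor-q-3$. The two inequalities give $L>\varepsilon$. Hence $N_1^+(\varepsilon)>\theta/p_m$, and (6) yields
$$\log^*N_1^+(\varepsilon)\ge\frac{1-3\theta}\varepsilon-O_\theta(1).$$
Since $\theta$ is arbitrary, the second claim follows. ∎
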